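# On the generic rank of sliced inverse regression with arbitrary links, fixed slices and analytic elliptical regressors

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual estimators of the dimensionality $K$ in sliced inverse regression estimate the rank $d$ of a between-slice covariance matrix, which is only a lower bound for $K$. We study this rank for an arbitrary link and any fixed partition into $H$ slices, when the regressor is elliptical with an analytic density generator. The rank has the same value for almost every coefficient matrix. For a non-centred regressor, we prove that through each point satisfying a mild continuity condition there passes an affine subspace of codimension $d$ on which the slice probabilities span at most $d+1$ dimensions. For a centred regressor, a similar statement holds at the origin for their odd parts. In non-centred exponential family regressions, it follows that $d=\min(K,H-1)$ for every slicing and almost every coefficient matrix, provided that the regression function is continuous and one point lies on no line along which it is constant. Heteroscedastic and polynomial models are also treated, with suitably chosen slices.

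**Keywords** Coverage condition · Dimensionality · Elliptical distribution · Sliced inverse regression

## 1 Introduction

Let $X$ be a random vector of $\mathbb R^p$ with mean $\mu$ and identity covariance matrix, and let $Y$ be a real response. We work with the model of Li (1991),

$$Y=f(B'X,\varepsilon), \tag{1}$$

in which $B$ is a $p\times K$ matrix of rank $K<p$, the error $\varepsilon$ is independent of $X$, and the link $f$ is any measurable function. The columns of $B$ span the effective dimension-reduction (EDR) space. Sliced inverse regression (SIR) divides the range of $Y$ into $H$ slices and forms the between-slice covariance matrix $\Gamma$ of $X$. Under Li's linearity condition, the range of $\Gamma$ lies in the EDR space, and its rank $d$ satisfies $d\le\min(K,H-1)$.

The tests of Li (1991), Schott (1994), Velilla (1998) and Bura and Cook (2001) concern this rank. So does the penalized estimator of Nkiet (2008), which converges to $d$. These methods find the dimensionality only if $d=K$. This equality, called the coverage condition, is generally assumed (Cook, 2004; Huang et al., 2023). It fails for a binary response when $K>1$, and for an even link with a centred symmetric regressor (Cook and Weisberg, 1991). The usual remedy is to turn to second moments (Li and Wang, 2007) or to nonparametric smoothing (Xia, 2007). This leaves open the question of what SIR itself recovers.

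The closest earlier work assumes normal regressors. For $K=1$, Cornacchia et al. (2025) proved, with quantitative bounds, that a random shift of the mean makes the first Hermite coefficient of the link non-zero. They observed that the argument applies to each fixed direction of a multi-index model, and left the general case for future work. Coverage requires more, namely that a $K\times K$ determinant should not vanish. Damian et al. (2025) recover the EDR space in successive rounds, using higher moments and conditioning on the directions already found. Huang et al. (2023) showed that, for links drawn from a Gaussian process, the $K$th eigenvalue is exponentially small in $K$ with high probability. We know of no published result that determines $d$ for a nonparametric class of links and a prescribed slicing.

In this paper we fix the link and the slices, and let $B$ vary. For elliptical regressors with an analytic generator, we show that SIR can lose directions on a set of coefficients of positive measure only if the slice probabilities degenerate along whole affine subspaces. The error need not be additive, the response may be discrete, and no differentiability of the link is required. Section 2 gives the assumptions and two examples, and Sect. 3 contains the main theorem. In Sect. 4 we deduce the exact value of $d$ in several classes of models, and hence the consistency of the penalized estimator for $K$. Proofs are collected in Sect. 5.

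## 2 Background and motivation

The linearity condition holds for all $B$ exactly when $X-\mu$ is spherical (Eaton, 1986). We assume throughout that $X$ has a density $\varphi(\|x-\mu\|^2)$ satisfying the following condition.

**(E1)** The generator $\varphi$ extends holomorphically to a sector $\Delta=\{\zeta\ne0:|\arg\zeta|<\alpha\}$, with $0<\alpha<\pi/2$. On this sector $|\varphi(\zeta)|\le\bar\varphi(|\zeta|)$, where $\bar\varphi$ is nonincreasing and $\int(1+\|x\|)\,\bar\varphi(\|x\|^2)\,dx<\infty$.

Whenever $\mu\neq0$, we also assume:

**(E2)** The generator extends holomorphically to a neighbourhood of $0$.

Condition (E1) holds for power exponential laws. It also holds for every normal scale mixture with a density and finite variance, with $\bar\varphi(r)=\varphi(r\cos\alpha)$. Both conditions hold for the normal, contaminated normal and Student laws, the last with more than two degrees of freedom.

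Let $I_1,\dots,I_H$ be a measurable partition of $\mathbb R$. With $p_h=\mathbb P(Y\in I_h)$ and $\tau_h=\mathbb E(X\mid Y\in I_h)-\mu$, we have

$$\Gamma=\sum_{h:\,p_h>0}p_h\,\tau_h\tau_h',\qquad d=\operatorname{rank}\Gamma .$$

The link enters only through the slice probabilities

$$g=(g_1,\dots,g_H)',\qquad g_h(z)=\mathbb P\big(f(z,\varepsilon)\in I_h\big),\qquad z\in\mathbb R^K .$$

Let $U$ be the vector of the first $K$ coordinates of $X-\mu$, and let $T$ be its $(K+1)$th coordinate. For $\theta=(a,\Sigma)$, with $a\in\mathbb R^K$ and $\Sigma$ positive definite, put $Z_\theta=a+\Sigma^{1/2}U$ and

$$P(\theta)=\mathbb E\,g(Z_\theta),\qquad J(\theta)=\mathbb E\big[g(Z_\theta)(Z_\theta-a)'\big]\Sigma^{-1}.$$

For $\theta=(B'\mu,B'B)$, the vector $B'X$ has the law of $Z_\theta$, and $\mathbb E(X-\mu\mid B'X)=B\Sigma^{-1}(B'X-a)$. Hence $p_h\tau_h$ is the $h$th column of $BJ(\theta)'$, and

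$$d=\operatorname{rank}J(B'\mu,B'B). \tag{2}$$

Two examples show what a general result has to allow for.

*Example 1* Let $Y=\|B'X\|^2+\varepsilon$ with $B'B=I_K$. By rotational symmetry, all the $\tau_h$ are proportional to $BB'\mu$, so $d\le1$. Some coefficient matrices must therefore be excluded.

*Example 2* Let $X$ be normal and let $e$ be an independent standard normal variable. Given $B'X=z$, let $Y=z_1+e$ with probability $\exp(-\|z\|^2/2)$, and $Y=e$ otherwise. The conditional density is smooth and positive, and no direction is redundant. Up to an additive constant, $g_h(z)$ is $\exp(-\|z\|^2/2)$ times a function of $z_1$. Weighting a normal law by $\exp(-\|z\|^2/2)$ gives another normal law, under which the regression of $z$ on $z_1$ is affine. So the rows of $J(\theta)$ lie in a plane, and $d\le2$ for all $K$, $B$, $\mu$ and all slicings. Smoothness and generic coefficients are thus not enough for coverage.

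In Example 2, the values of $g$ on each hyperplane $\{z_1=\text{const}\}$ span at most two dimensions. We shall see that a degeneracy of this kind is unavoidable.

## 3 A lower bound for the rank

For $x,y\in\mathbb R^K$, let $\partial_x$ be the derivative with respect to $a$ in the direction $x$. Let $D_{xy}$ be the derivative with respect to $\Sigma$ in the direction $xy'+yx'$.

**Lemma 1** *The maps $P$ and $J$ are real analytic in $\Sigma$, and*

$$(D_{xy}J)\,w\ \text{ is symmetric in }x,y,w. \tag{3}$$

*Under (E2), they are real analytic in $\theta$, and*

$$D_{xy}P=(\partial_xJ)\,y. \tag{4}$$

*Put $\bar d=\max_\Sigma\operatorname{rank}J(0,\Sigma)$ if $\mu=0$, and $\bar d=\max_\theta\operatorname{rank}J(\theta)$ if $\mu\ne0$. Then $d=\bar d$ for Lebesgue-almost every $B$.*

We call $\bar d$ the *generic rank*. For normal laws, (3) and (4) follow from the identity of Price (1958).

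Let $\mathcal W(\theta)$ be the column space of $J(\theta)$ if $\mu=0$, and that of the matrix $[P(\theta),J(\theta)]$ if $\mu\ne0$. The next lemma is the key step. It says that a direction missed by SIR can be stretched indefinitely without enlarging $\mathcal W$.

**Lemma 2** *If $\mu=0$, let $a=0$. If $\mu\neq0$, let $a$ be any point at which $\operatorname{rank}J(a,\cdot)$ takes the value $\bar d$. For all $\Sigma$ in a dense open set of positive definite matrices, $J(a,\Sigma)$ has rank $\bar d$ and*

$$\mathcal W(a,\Sigma+t\,vv')\subset\mathcal W(a,\Sigma)\qquad\text{for all }v\in\ker J(a,\Sigma),\ t\ge0. \tag{5}$$

Its proof adapts the classical argument showing that a degenerate gradient map has straight fibres (Hartman and Nirenberg, 1959). We apply it in the space of covariance matrices.

Let $C$ be the set of continuity points of $g$. A point $z$ is called *regular* if $C$ contains $z$ and almost every point of each line through $z$. If $g$ is continuous, every point is regular. For an affine subspace $L$ and a linear subspace $N$ of $\mathbb R^K$, put

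$$r(L)=\dim\operatorname{span}\{g(x):x\in L\cap C\},$$

$$r^-(N)=\dim\operatorname{span}\{g(x)-g(-x):x\in N,\ \pm x\in C\}.$$

**Theorem 1** *Let the link, the law of the error and the partition be arbitrary.*

*(i) If $\mu\ne0$ and (E1) and (E2) hold, every regular point lies on an affine subspace $L$ such that*

$$\dim L=K-\bar d,\qquad r(L)\le\bar d+1 .$$

*(ii) If $\mu=0$, (E1) holds and the origin is regular, there is a linear subspace $N$ such that*

$$\dim N=K-\bar d,\qquad r^-(N)\le\bar d .$$

The generator does not appear in the conclusions, and a single point is enough to bound the rank from below. If $\bar d<K$, the subspaces in Theorem 1 contain a line, which gives the following criterion.

**Corollary 1** *In case (i), suppose that $r(L)>\min(K,H-1)$ for every line $L$ through some regular point. Then $d=\min(K,H-1)$ for almost every $B$. In case (ii), suppose that $r^-(N)\ge s$ for every line $N$ through the origin. Then $d\ge\min(K,s)$ for almost every $B$.*

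## 4 Consistent estimation of the dimensionality

We first consider prescribed slices. Suppose that, given $B'X=z$, the response has law $Q_{m(z)}$, where $m$ is a continuous function from $\mathbb R^K$ to an open interval $\Theta$. We use the condition:

**(S)** The $H$ functions $t\mapsto Q_t(I_h)$ are continuous on $\Theta$ and linearly independent on each open subinterval.

In the following two settings, (S) holds for *every* partition into sets of positive probability.

- Let $(Q_t)$ be a natural one-parameter exponential family, such as the normal, Poisson, binomial or gamma family. Then (S) follows from the completeness of the family on each interval.
- Let $Y=m(B'X)+\varepsilon$ with normal, logistic or Student errors. The function $\sum_hc_hQ_t(I_h)$ is analytic in $t$, so it vanishes everywhere if it vanishes on an interval. The characteristic function of $\varepsilon$ has no zero, so Wiener's Tauberian theorem gives $c=0$.

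For each $z$, consider the largest dimension of an affine subspace through $z$ on which $m$ is constant. Let $k(m)$ be the minimum of this dimension over $z$. Thus $k(m)=0$ means that at least one point lies on no line along which $m$ is constant. This holds, for instance, if $m$ has a strict local extremum or a bounded nonempty level set. We call $v\ne0$ a *redundant direction* if $m(z+tv)=m(z)$ for all $z$ and $t$.

**Theorem 2** *Assume $\mu\ne0$, (E1), (E2) and (S). For almost every $B$,*

$$\min\{K-k(m),H-1\}\le d\le\min\{K,H-1\}. \tag{6}$$

*In particular, $d=\min(K,H-1)$ for almost every $B$ when $k(m)=0$. If $K=2$, or if $m$ is quasi-convex, then $k(m)=0$ if and only if $m$ has no redundant direction.*

When $k(m)=0$, each additional slice therefore reveals one more direction until the EDR space is exhausted, wherever the cut points are placed. For $K=2$ or quasi-convex $m$, and $H\ge K+1$, generic coverage fails only when (1) holds with fewer indices.

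We next allow a choice of slices and drop the one-parameter structure. Let $\Lambda_z$ be the law of $f(z,\varepsilon)$, and let $F(\cdot\mid z)$ be its distribution function.

**Theorem 3** *Assume (E1), and also (E2) if $\mu\ne0$. In each of the cases below, there is a partition into $K+1$ intervals for which $d=K$ for almost every $B$. The same then holds for every refinement of it.*

*(a) $\mu\ne0$, each $F(y\mid\cdot)$ is continuous, and every line through some point $z$ contains $K+1$ points $x$ whose laws $\Lambda_x$ are linearly independent.*

*(b) $\mu=0$, each $F(y\mid\cdot)$ is continuous, and every line through the origin contains $K$ points $x$ whose signed measures $\Lambda_x-\Lambda_{-x}$ are linearly independent.*

*(c) $\mu\ne0$ and $Y=m(B'X)+\varepsilon$, where $m$ is a polynomial with no redundant direction and the law of $\varepsilon$ is arbitrary.*

To apply (a) and (b), suppose that $\Lambda_z$ is determined by a continuous vector parameter $\eta(z)$, and that distinct parameters give linearly independent laws. This covers the heteroscedastic model $Y=m(B'X)+\sigma(B'X)\varepsilon$ with normal errors, $\sigma>0$ and $\eta=(m,\sigma)$ (Yakowitz and Spragins, 1968). It also covers additive errors with any continuous distribution function, since distinct translates of a probability measure have linearly independent characteristic functions near $0$.

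In these models, (a) holds as soon as one point lies on no line along which $\eta$ is constant. Condition (b) holds as soon as $\eta$ is even on no line through the origin. Indeed, if the measures $\Lambda_{tv}-\Lambda_{-tv}$ spanned a finite-dimensional space, the continuous function $t\mapsto\eta(tv)-\eta(-tv)$ would take finitely many values, and so would vanish.

Now let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_p$ be the eigenvalues of the moment estimator of $\Gamma$ from an i.i.d. sample of size $n$. For $0<\beta<1/2$, let $\widehat d_n$ be the smallest minimizer of

$$\sum_{i>\ell}\widehat\lambda_i+n^{-\beta}\ell,\qquad \ell\in\{0,\dots,p-1\}.$$

Theorem 1 of Nkiet (2008) states that $\widehat d_n\to d$ in probability, under finite second moments and the linearity condition. We obtain:

**Corollary 2** *Under the assumptions of Theorem 2 with $k(m)=0$ and $H\ge K+1$, or with a partition given by Theorem 3, $\widehat d_n\to K$ in probability for almost every $B$.*

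The exceptional set of coefficients depends on the link, the slices and the law of $X$, and Example 1 shows that it may be nonempty. The results give no lower bound on the size of the $K$th eigenvalue. When $K\ge3$ and the level sets of $m$ are unions of lines, we prove only the bounds (6) and the polynomial case of Theorem 3.

## 5 Proofs

### 5.1 Proof of Lemma 1

For $j<p$, the $j$-dimensional marginal of $X-\mu$ has generator

$$\varphi_j(\zeta)=\int_{\mathbb R^{p-j}}\varphi(\zeta+\|y\|^2)\,dy .$$

If $\zeta\in\Delta$, then $\zeta+\|y\|^2$ belongs to $\Delta$ and has modulus at least $(|\zeta|+\|y\|^2)\cos\alpha$. So $\varphi_j$ inherits (E1).

Suppose that (E2) holds and $|\zeta|$ is small. For small $\|y\|$, the point $\zeta+\|y\|^2$ lies in a disc around $0$ on which $\varphi$ is holomorphic and bounded. For other $y$, it lies in $\Delta$ and has modulus at least $\|y\|^2/2$. So $\varphi_j$ also inherits (E2). In particular, $T$ then has a bounded density.

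The density of $Z_\theta$ is

$$k_\theta(z)=(\det\Sigma)^{-1/2}\varphi_K\big((z-a)'\Sigma^{-1}(z-a)\big).$$

Let $a$ be real and let $\Sigma$ range over a small complex neighbourhood of a positive definite matrix. For $z\neq a$, the quadratic form lies in $\Delta$ and has modulus at least $c\|z-a\|^2$, with $c>0$.

Under (E2), let $a$ also range over a small complex neighbourhood of a real point $a_0$. For $z$ near $a_0$, the form stays in a small disc around $0$. For other $z$, it lies in $\Delta$ and has modulus at least $c\|z-a_0\|^2$.

In both cases $k_\theta(z)$ and $(z-a)k_\theta(z)$ are holomorphic in the parameters and have an integrable majorant. Hence $P$ and $J$ are analytic. By Cauchy's estimates, their derivatives are integrals of $g$ against integrable kernels.

An integrable kernel is determined by its Fourier transform. It is therefore enough to check (3) and (4) for $g(z)=e^{i\xi'z}$ with $\xi\ne0$. Write $\mathbb E e^{i\xi'U}=\chi(\|\xi\|^2)$. The function $\chi$ is twice differentiable on $]0,\infty[$, because $U$ has second moments. With $s=\xi'\Sigma\xi$,

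$$P=e^{i\xi'a}\chi(s),\qquad Jw=-2i\,e^{i\xi'a}\dot\chi(s)\,\xi'w .$$

Since $D_{xy}s=2(\xi'x)(\xi'y)$, we get

$$(D_{xy}J)w=-4i\,e^{i\xi'a}\ddot\chi(s)(\xi'x)(\xi'y)(\xi'w),$$

$$D_{xy}P=2e^{i\xi'a}\dot\chi(s)(\xi'x)(\xi'y)=(\partial_xJ)y .$$

This proves (3) and (4).

A non-zero analytic function vanishes only on a null set. Applied to a minor of order $\bar d$, this shows that $J$ has rank $\bar d$ for almost every $\Sigma$ at $a=0$ if $\mu=0$, and for almost every $\theta$ if $\mu\neq0$.

Now give $B$ independent standard normal entries. Then $B'B$ has a Wishart density, which settles the case $\mu=0$ by (2). If $\mu\ne0$, rotate so that $\mu$ lies on the first axis. Let $b'$ be the first row of $B$, and let $B_1$ consist of the other rows. Then

$$(B'\mu,B'B)=(\|\mu\|b,\ bb'+B_1'B_1).$$

This pair has a density, because $b$ and $B_1$ are independent and $p-1\ge K$. The conclusion follows from (2). □

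### 5.2 Proof of Lemma 2

*Step 1.* Let $q$ be a smooth function on an open set of symmetric matrices. Let $G$ be its gradient, that is, the symmetric matrix such that the derivative of $q$ in a direction $E$ is $\operatorname{tr}(GE)$. Suppose that $G$ has constant rank near $\Sigma_0$ and that $G(\Sigma_0)v=0$. We show that $q(\Sigma_0+tvv')$ is constant for small $|t|$.

Let $w(\Sigma)$ be the orthogonal projection of $v$ on $\ker G(\Sigma)$. It is smooth near $\Sigma_0$, and depends on $\Sigma$ only through $G(\Sigma)$. Differentiate $Gw=0$ in a symmetric direction $E$ and multiply on the left by $w'$. This gives $w'(\nabla_EG)w=0$. By the symmetry of the Hessian of $q$,

$$\operatorname{tr}\big(E\,\nabla_{ww'}G\big)=w'(\nabla_EG)w=0\qquad\text{for all }E .$$

Thus $\nabla_{ww'}G=0$.

Consider the solution of $\dot\Sigma=w(\Sigma)w(\Sigma)'$ starting at $\Sigma_0$. Along it $G$ is constant, so $w$ remains equal to $v$. The solution is therefore $\Sigma_0+tvv'$, and the derivative of $q$ along it is $v'Gv=0$.

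*Step 2.* Let $O$ be the set of $\Sigma$ such that $J(a,\Sigma)$ has rank $\bar d$. It is open and dense by analyticity. Put $M=J$ if $\mu=0$, and $M=[P,J]$ if $\mu\ne0$. The entries of $P$ sum to one and those of each column of $J$ sum to zero. Hence $M$ has constant rank on $O$, equal to $\bar d$ in the first case and to $\bar d+1$ in the second. The orthogonal projector $R(\Sigma)$ on $\mathcal W(a,\Sigma)$ is therefore smooth on $O$.

Take $\Sigma\in O$ and $v\in\ker J(a,\Sigma)$. The rank of $J$ is maximal at this point, hence locally constant in $\Sigma$, and in $(a,\Sigma)$ if $\mu\ne0$. So $v$ extends to a smooth field with $Jv=0$. For any first derivative $\delta$ in these variables, $(\delta J)v=-J\,\delta v$ belongs to $\mathcal W$. By (3),

$$(D_{xv}J)w=(D_{xw}J)v\in\mathcal W\qquad\text{for all }x,w .$$

If $\mu\ne0$, then (4) also gives $D_{xv}P=(\partial_xJ)v\in\mathcal W$. In both cases $(I-R)D_{xv}M=0$.

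Differentiating $(I-R)M=0$ now yields $(D_{xv}R)M=0$, so $(D_{xv}R)R=0$. Since $R$ is symmetric and $R=R^2$, it follows that

$$D_{xv}R=0\qquad\text{for all }x. \tag{7}$$

*Step 3.* Let $q$ be an entry of $R$, with gradient $G_q$. Since $D_{xv}q=2x'G_qv$, equation (7) says that $\ker J\subset\ker G_q$ on $O$. The rank of $G_q$ is integer-valued and lower semicontinuous, so it is locally constant on a dense open subset of $O$.

Let $\Sigma$ lie in the intersection of these finitely many subsets, and let $v\in\ker J(a,\Sigma)$. By Step 1, $R(\Sigma+tvv')=R(\Sigma)$ for small $|t|$. The function

$$t\mapsto(I-R(\Sigma))\,M(a,\Sigma+tvv')$$

is analytic on an open interval containing $[0,\infty[$ and vanishes near $0$. It vanishes identically, which is (5). □

### 5.3 Proof of Theorem 1

We need a uniqueness property, obtained by a standard spectral argument.

**Lemma 3** *Let $j=1$, or let $j=0$ and assume (E2). Let $\psi$ be bounded and measurable on $]0,\infty[$, with $\psi(t)\to0$ as $t\to0$. If $\mathbb E[\,|T|^j\psi(\sigma|T|)]=0$ for all $\sigma>0$, then $\psi=0$ almost everywhere.*

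*Proof* Define a finite measure by $\nu(A)=\mathbb E[\,|T|^j\mathbb 1_A(\log|T|)]$. We have $\mathbb E|T|^{j\pm1/2}<\infty$, because $T$ has second moments and, under (E2), a bounded density. So the Fourier transform of $\nu$ is analytic in a strip and has bounded derivatives on the real line. It is positive at $0$, so its real zeros are isolated.

The bounded function $\Psi(x)=\psi(e^x)$ satisfies $\int\Psi(x+y)\,\nu(dy)=0$ for all $x$. Its distributional Fourier transform is therefore supported by a discrete set.

Let $\rho$ be a Schwartz function whose Fourier transform has compact support. The function $\rho*\Psi$ is bounded and its Fourier transform has finite support, so it is a trigonometric polynomial. It tends to $0$ at $-\infty$, and hence is zero. As $\rho$ is arbitrary, $\Psi=0$ almost everywhere. □

We turn to the theorem. There is nothing to prove if $\bar d=K$, so assume $\bar d<K$. Let $z$ be the given regular point in case (i), and $z=0$ in case (ii).

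In case (i), the points $a$ allowed in Lemma 2 are dense. In both cases we can thus choose parameters $\theta_n=(a_n,\Sigma_n)$ at which the conclusion of Lemma 2 holds, with $a_n\to z$ and $\Sigma_n\to0$. In case (ii) we take $a_n=0$. Passing to a subsequence, we may suppose that

$$\ker J(\theta_n)\to N,\qquad \mathcal W(\theta_n)\to\mathcal W_\infty$$

in the corresponding Grassmannians. Then $\dim N=K-\bar d$. The dimension of $\mathcal W_\infty$ is $\bar d+1$ in case (i) and $\bar d$ in case (ii).

Fix $c\perp\mathcal W_\infty$, a non-zero $v\in N$, and $\sigma>0$. Choose $c_n\perp\mathcal W(\theta_n)$ and $v_n\in\ker J(\theta_n)$ with $c_n\to c$ and $v_n\to v$. Since $(U,T)$ is spherical, the vector

$$V_n=a_n+\Sigma_n^{1/2}U+\sigma Tv_n$$

has the law of $Z_\theta$ for $\theta=(a_n,\Sigma_n+\sigma^2v_nv_n')$. By (5),

$$\mathbb E\big[c_n'g(V_n)\,(V_n-a_n)\big]=0 .$$

In case (i) we also have $\mathbb E[c_n'g(V_n)]=0$.

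Now $V_n\to z+\sigma Tv$. This limit belongs to $C$ almost surely, because $z$ is regular and $T$ has a density. Put $u(t)=c'g(z+tv)$ and $u^\pm(t)=\{u(t)\pm u(-t)\}/2$. Dominated convergence and the symmetry of $T$ give, for all $\sigma>0$,

$$\mathbb E\big[\,|T|\,u^-(\sigma|T|)\big]=0, \tag{8}$$

and, in case (i),

$$\mathbb E\big[u^+(\sigma|T|)\big]=0. \tag{9}$$

The function $u$ is continuous at $0$, so $u^-(t)\to0$ as $t\to0$. Lemma 3 and (8) show that $u^-=0$ almost everywhere. In case (ii), it follows that $c'\{g(v)-g(-v)\}=0$ whenever $\pm v\in C$. As $c$ and $v$ are arbitrary, all these differences lie in $\mathcal W_\infty$, and $r^-(N)\le\bar d$.

In case (i), letting $\sigma\to0$ in (9) gives $u(0)=0$. Lemma 3 then applies to $u^+$, so $u=0$ almost everywhere. Thus $c'g(z)=0$, and $c'g(z+v)=0$ whenever $z+v\in C$. With $L=z+N$, we have $g(x)\in\mathcal W_\infty$ for all $x\in L\cap C$, and $r(L)\le\bar d+1$. □

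### 5.4 Proof of Theorem 2

The function $g$ is continuous, and the upper bound in (6) always holds. Take a point $z$ at which the minimum defining $k(m)$ is attained, and let $L$ be the subspace given by Theorem 1(i).

If $m$ is constant on $L$, then $K-\bar d\le k(m)$. Otherwise $m(L)$ contains an open interval, and (S) gives $H=r(L)\le\bar d+1$. This proves (6).

A redundant direction clearly implies $k(m)>0$. Conversely, suppose that $k(m)>0$, so that every point lies on a line along which $m$ is constant. We may assume that $m$ is not constant.

Let $K=2$. Two such lines carrying different values are disjoint, hence parallel. Fix two of them. Any other such line carries a value different from that of at least one of the two, and so is parallel to both. Their common direction is redundant.

Let $m$ be quasi-convex. Each nonempty set $\{m\le y\}$ is closed and convex and contains a line. It is therefore invariant under translation by a non-zero subspace, its lineality space. These subspaces are nested, so their intersection contains some $v\ne0$. All sublevel sets are invariant along $v$, and $v$ is redundant. □

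### 5.5 Proof of Theorem 3

Let $d^*$ be the largest generic rank over all partitions of $\mathbb R$ by finitely many cut points, with intervals closed on the right. For such a partition, the row space of $J(\theta)$ is spanned by the cumulative sums of the rows, one for each cut point. At a parameter where the rank is $d^*$, select $d^*$ independent sums. The corresponding cut points define a partition $\mathcal P_0$ into $d^*+1$ intervals with generic rank $d^*$. Refining a partition cannot decrease the rank. It therefore suffices to prove that $d^*=K$.

Suppose that $d^*<K$. Add the terms of a dense sequence of cut points one at a time, to obtain partitions $\mathcal P_1,\mathcal P_2,\dots$, all of generic rank $d^*$. We use the following fact.

(∗) Finitely many linearly independent finite signed measures remain independent when restricted to $\mathcal P_j$, for $j$ large enough.

Indeed, the spaces of linear relations between the restrictions decrease with $j$, and their intersection is $\{0\}$.

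*Case (a).* By Theorem 1(i), for each $n$ there is a unit vector $v_n$ such that the restrictions to $\mathcal P_n$ of the laws $\Lambda_{z+tv_n}$, $t\in\mathbb R$, span at most $K$ dimensions. The same holds for their restrictions to $\mathcal P_j$, $j\le n$. Let $v$ be a limit point of $(v_n)$. The slice probabilities, and hence their minors, are continuous. So the bound holds on the line $z+\mathbb Rv$ for every $j$. By (∗), this contradicts the hypothesis.

*Case (b).* The same argument, with Theorem 1(ii), gives a line through the origin on which the measures $\Lambda_x-\Lambda_{-x}$ span at most $K-1$ dimensions. This again contradicts the hypothesis.

*Case (c).* Choose $a$ such that the matrix $J(a,\cdot)$ of $\mathcal P_0$ attains rank $d^*$. The same is then true for each $\mathcal P_n$. By Baire's theorem, there is a $\Sigma$ at which the conclusion of Lemma 2 holds for all these partitions. Their matrices $J(a,\Sigma)$ have nested kernels of the same dimension $K-d^*$, so the kernels coincide. Take a non-zero $v$ in this kernel and put

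$$Y_\sigma=m(Z_\theta+\sigma Tv)+\varepsilon,\qquad\theta=(a,\Sigma),\quad\sigma\ge0 .$$

By (5) and (∗), the laws of the $Y_\sigma$ span a space of dimension at most $d^*+1$. Choose a basis of this space among them. All these laws have total variation norm one, so their coordinates in this basis are bounded. The family $(Y_\sigma)$ is therefore tight.

Since $v$ is not redundant, there is a largest integer $j\ge1$ such that $m_j$, the $j$th derivative of $m$ in the direction $v$, is a non-zero polynomial. Then $Y_\sigma$ is a polynomial in $\sigma$ with leading coefficient $T^jm_j(Z_\theta)/j!$. This coefficient is almost surely non-zero, because $T$ and $Z_\theta$ have densities. Hence $|Y_\sigma|\to\infty$ almost surely as $\sigma\to\infty$, which contradicts tightness. □
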